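# THE EXACT WORST-CASE COST OF STABLY COORDINATING CONCAVE AGENTS WITH A COMMON PRICE SCHEDULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a quadratic term to linear resource prices makes the demand of locally constrained agents unique and insensitive to small errors, but it also distorts the allocation. We determine how much distortion is unavoidable. Consider price-taking agents with concave revenues and bundles in a compact convex set $K$. Allow any common price schedule, convex or not, chosen with full knowledge of the market. Require demand to be feasible and $L$-stable, meaning roughly that average demand moves by at most $L$ times any error in the prices. We prove that the minimax welfare loss per agent, over markets of all sizes, is exactly $\Gamma^2/(4L)$. The constant $\Gamma$ has a variational formula and is within a factor $\sqrt{\pi/2}$ of the Rademacher type-2 constant of $K$. When demand is measured in the maximum norm, the loss is $m/(8\pi L)$ for the cube $[0,1]^m$, and $\Theta(d/L)$ for the convex hull of a set family of VC dimension $d$. In the latter case, every augmentation fixed in advance pays for the Littlestone dimension, which can be arbitrarily larger.

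## Introduction

A center that shares resources among independent agents would like to post one price schedule and let each agent choose. Linear prices serve poorly when agents have local constraints, since demand can jump between the vertices of a feasible set. Jennergren showed that a small quadratic surcharge $q|r|^2$ sustains an optimal allocation among agents described by linear programs [1]. Jose, Harker, and Ungar studied the existence of such augmented prices for concave agents, and observed that other convex surcharges could be used [2].

Their work leaves a basic design question. A large surcharge misallocates resources. A small one leaves agents nearly indifferent, so that a slight error in a price or in a local solver can overload the system. How much welfare must be given up for coordination that survives such errors? Could a better schedule, perhaps nonconvex or tailored to the agents at hand, avoid the loss?

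This paper answers both questions in the minimax sense for price-taking concave agents. For every bundle set and every norm on demand, we find the exact worst-case loss at each level of stability. The lower bound covers all common schedules and uses only linear agents. Convex schedules adapted to the market come arbitrarily close to it. We also give an auction which uses only aggregate demand and comes within a factor $4\pi$ of the minimax loss, with arbitrarily small errors in feasibility and stability.

The closest earlier results concern a surcharge or choice rule fixed in advance. Friedlander and Tseng characterize when a small regularizer preserves optimality [3]. Cummings et al. use a quadratic regularizer to coordinate convex programs approximately with a short message [4]. That method rests on smoothing by a strongly convex function [5]. The optimal Euclidean smoothings of support functions are known [6], and in general norms the quality of strongly convex regularizers is governed by martingale type [7, 8]. Epasto et al. give tradeoffs between approximation and Lipschitz continuity, tight up to constants, for choice rules on the simplex [9]. We show that a market needs less than uniform smoothness. The cost of coordination is governed by sums of independent vectors rather than by martingales, and it can be identified exactly.

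Several of our tools are borrowed. Obtaining a regularizer from a randomly perturbed support function is standard [10]. The equation we solve comes from the generator form of Stein's method [11, 12], which Zhang and Ramdas have applied to online linear optimization [13]. A replacement of Littlestone dimension by VC dimension also occurs in smoothed online learning [14], under a density assumption that has no counterpart here.

## The Need for Stable Pricing

Fix a compact convex set $K\subset\mathbb R^m_+$ with $0\in K\neq\{0\}$, and a norm $\|\cdot\|$ in which to measure demand. We write $\|\cdot\|_*$ for the dual norm, $|\cdot|$ for the Euclidean norm, and $h(\theta)=\max_{r\in K}\theta\cdot r$.

**Definition 1 (Market).** A market has a supply per agent $b\in\mathbb R^m$, with positive components, and finitely many agents $j=1,\dots,n$. Agent $j$ has a concave, upper semicontinuous revenue $v_j:K\to[-\infty,\infty)$ that is finite at $0$. The value $-\infty$ encodes local constraints.

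A *profile* $y=(y_1,\dots,y_n)$ gives each agent a bundle of finite revenue. Put
$$\bar y=\frac1n\sum_j y_j,\qquad V(y)=\frac1n\sum_j v_j(y_j),\qquad \mathrm{OPT}=\max\{V(y):\bar y\le b\},$$
and let $H=\max_yV(y)-V(0)$. □

An agent of [2], with revenue $f_j$, resource use $R^j$, and feasible set $X^j$, is represented by $v_j(r)=\max\{f_j(x):x\in X^j,\ R^j(x)\le r\}$.

**Definition 2 (Stable coordination).** A *schedule* is a lower semicontinuous function $P:K\to(-\infty,\infty]$ that is finite at $0$. The *regret* of a profile is
$$\rho(y)=\frac1n\sum_j\Big[\max_K\,(v_j-P)-\big(v_j(y_j)-P(y_j)\big)\Big].$$
The schedule is *$L$-stable* if all profiles $y,y'$ satisfy
$$\|\bar y-\bar y'\|^2\le 4L\big(\rho(y)+\rho(y')\big).\tag{1}$$
Each agent then has a unique best response $r_j$. If also $\bar r\le b$, we say that $P$ *$L$-coordinates* the market, with *loss* $\mathrm{OPT}-V(r)$.

When $P(r)=p\cdot r+\Psi(r)$, we call $p$ an *equilibrium price* if
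$$p\ge0,\qquad \bar r\le b,\qquad p\cdot(b-\bar r)=0.\tag{2}$$
□

Jennergren's schedule $p\cdot r+q|r|^2$ is $L$-stable in the Euclidean norm with $L=1/(2q)$. Condition (1) is thus the guarantee that augmented pricing buys, stated without reference to the shape of the schedule.

We will work with a dual form of this condition. For a schedule $\Psi$ and a function $f$, let
$$W_\Psi(p)=p\cdot b+\frac1n\sum_j\max_{y\in K}\,[v_j(y)-p\cdot y-\Psi(y)],\qquad \Delta_uf(x)=\frac{f(x+u)+f(x-u)}2-f(x).$$
The function $W_\Psi$ is convex, and each best-response profile $r$ gives a subgradient $b-\bar r$. If $\Psi$ is convex, all subgradients arise this way [15, Theorems 23.5 and 23.8].

**Lemma 1.** *Let $P(r)=p\cdot r+\Psi(r)$ and $\gamma\ge0$. Then $\Delta_uW_\Psi(p)\le\frac L2\|u\|_*^2+\gamma$ for all $u$ if and only if*
$$\|\bar y-\bar y'\|^2\le4L\big(\rho(y)+\rho(y')+2\gamma\big)\quad\text{for all profiles }y,y'.\tag{3}$$

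*Proof.* We have $2\Delta_uW_\Psi(p)=\max_{y,y'}[u\cdot(\bar y-\bar y')-\rho(y)-\rho(y')]$. Now use $\max_u[u\cdot z-L\|u\|_*^2]=\|z\|^2/(4L)$. □

Stability protects against two kinds of error. If agents optimize only to an average tolerance $\delta$, average demand moves by at most $2\sqrt{L\delta}$. If they respond to $p+u$ instead of $p$, their profile $y$ satisfies
$$\rho(y)\le u\cdot(\bar r-\bar y),\tag{4}$$
and so $\|\bar y-\bar r\|\le4L\|u\|_*$. Conversely, suppose no price error $u$ moves average demand by more than $L\|u\|_*$. Integrating subgradients of $W_\Psi$ from $p$ to $p\pm u$ and applying Lemma 1 shows that the schedule is $L$-stable.

Two examples, both with $K=[0,1]$ and $b=1/2$, show why some loss should be expected.

**Example 1.** Let $v_1(r)=\frac74r-\frac12r^2$ and $v_2(r)=\frac54r-\frac12r^2$. The optimum is $(\frac34,\frac14)$, where both marginal revenues equal $1$. Jennergren's schedule supports it only if $p+\frac32q=p+\frac12q$, that is, only if $q=0$. The optimality asserted in [2] for small $q>0$ therefore holds only approximately. □

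**Example 2.** Let $v_1(r)=(a+s)r$ and $v_2(r)=(a-s)r$, with $a>2s>0$. Under any schedule that induces the optimum $(1,0)$, the regrets of the profiles $(1,1)$ and $(0,0)$ add up to $s$. Hence no optimal schedule is $L$-stable when $s<1/(4L)$. For comparison, Jennergren's schedule with $q=2s=1/(2L)$ induces $(\frac34,\frac14)$ in equilibrium and loses $1/(16L)$. □

## The Cost of Stable Prices

The answer is expressed through a family of random price perturbations.

**Definition 3 (Shot noise).** Let $\nu$ assign rates $\nu_u\ge0$ to finitely many nonzero vectors $u\in\mathbb R^m$. Each $u$ arrives according to an independent Poisson process of rate $\nu_u$, and each arrival receives an independent fair sign. List the arrival times as $t_1<t_2<\cdots$ and the signed vectors as $\xi_1,\xi_2,\dots$. Define
$$Z_\nu=\sum_i e^{-t_i}\xi_i,\qquad \sigma(\nu)^2=\frac12\sum_u\nu_u\|u\|_*^2,\qquad \Gamma=\sup_{\nu\ne0}\frac{\mathbb E\,h(Z_\nu)}{\sigma(\nu)}.$$
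We also write $\lambda=\sum_u\nu_u$ and $\mathcal L_\nu f=\sum_u\nu_u\Delta_uf$. □

Choose $c_0$ with $|u|\le c_0\|u\|_*$ for all $u$. Then $\mathbb E|Z_\nu|^2=\frac12\sum_u\nu_u|u|^2\le c_0^2\sigma(\nu)^2$, so $\Gamma$ is finite. It is positive because $K\neq\{0\}$. We can now state our main result.

**Proposition 1.** *For every $L>0$,*
$$\sup_{\text{markets}}\ \ \inf_{P\text{ that }L\text{-coordinate}}\ \text{loss}\;=\;\frac{\Gamma^2}{4L}.$$
*More precisely, let $\zeta>0$.*

*(a) Every market is $L$-coordinated, with loss at most $\Gamma^2/(4L)+\zeta$, by a convex Lipschitz schedule $p\cdot r+\Psi(r)$ in which $p$ is an equilibrium price.*

*(b) There is a market, whose revenues are linear on $K$ with positive coefficients, in which every $L$-coordinating schedule loses at least $\Gamma^2/(4L)-\zeta$.*

We prove (b) first. Both parts use the following calculation.

**Lemma 2.** *Let $g$ be continuous on $[0,\infty)$, let $\beta>0$, and let $f(c)=\int_0^\infty e^{-\beta t}g(ce^{-t})\,dt$. Then $f'(1)=g(1)-\beta f(1)$.*

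*Proof.* Differentiate $f(c)=c^{-\beta}\int_0^c x^{\beta-1}g(x)\,dx$. □

The next lemma turns any list of vectors into a market.

**Lemma 3.** *Given $\theta_1,\dots,\theta_n\in\mathbb R^m$ and $\beta>0$, there is a market with revenues $v_j(r)=(a\mathbf 1+\theta_j)\cdot r$, all coefficients positive, in which every profile with $\bar r\le b$ satisfies*
$$\mathrm{OPT}-V(r)\ge\frac1n\sum_j\big[h(\theta_j)-\theta_j\cdot r_j\big]-\beta.$$

*Proof.* Take $a$ large, choose $y_j\in K$ with $\theta_j\cdot y_j=h(\theta_j)$, and set $b=\bar y+\frac{\beta}{am}\mathbf 1$. Then $\mathrm{OPT}\ge V(y)$ and $a\mathbf 1\cdot(\bar r-\bar y)\le\beta$. □

*Proof of Proposition 1(b).* Rescaling the vectors of $\nu$ multiplies $Z_\nu$ and $\sigma(\nu)$ by the same factor. Since $\max_\sigma(\Gamma\sigma-L\sigma^2)=\Gamma^2/(4L)$, we can choose $\nu\neq0$ so that $Z=Z_\nu$ satisfies
$$\mathbb E\,h(Z)-L\sigma(\nu)^2>\frac{\Gamma^2}{4L}-\zeta.\tag{5}$$
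Choose $\theta_1,\theta_2,\dots$ so that $\frac1n\sum_{j\le n}\phi(\theta_j)\to\mathbb E\,\phi(Z)$ uniformly over all $1$-Lipschitz $\phi$. Almost every independent sample of $Z$ has this property, because $\mathbb E|Z|<\infty$. Form the $n$th market from $\theta_1,\dots,\theta_n$ by Lemma 3, with $\beta=1/n$.

Suppose that every one of these markets is $L$-coordinated by some $P_n$ with loss below $\Gamma^2/(4L)-\zeta$. Put
$$F_n(\theta)=\max_{r\in K}\,[(a_n\mathbf 1+\theta)\cdot r-P_n(r)],$$
and add a constant to $P_n$ so that $F_n(0)=0$. These convex functions share the Lipschitz constant $\max_K|r|$. A subsequence therefore converges locally uniformly to some $F$. Along it, dominated convergence and the choice of the $\theta_j$ give
$$\frac1n\sum_jF_n(c\theta_j+u)\to\mathbb E\,F(cZ+u)\quad\text{for each fixed }c\text{ and }u.$$

Stability and Lemma 1 give $\frac1n\sum_j\Delta_uF_n(\theta_j)\le\frac L2\|u\|_*^2$. In the limit,
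$$\mathbb E\,\mathcal L_\nu F(Z)\le L\sigma(\nu)^2.\tag{6}$$
Agent $j$'s response $r_j$ is a subgradient of $F_n$ at $\theta_j$. Thus $s\,\theta_j\cdot r_j\le F_n((1+s)\theta_j)-F_n(\theta_j)$ for $s>0$. With $f(c)=\mathbb E\,F(cZ)$, Lemma 3 now gives
$$\frac{\Gamma^2}{4L}-\zeta\ \ge\ \mathbb E\,h(Z)-\frac{f(1+s)-f(1)}s.\tag{7}$$

Finally, $Z=e^{-t_1}(\xi_1+Z')$, where $t_1,\xi_1,Z'$ are independent, $t_1$ is exponential with rate $\lambda$, and $Z'$ has the law of $Z$. Lemma 2 applies with $\beta=\lambda$ and $g(x)=\lambda\,\mathbb E\,F(x(\xi_1+Z'))$. It yields $f'(1)=\mathbb E\,\mathcal L_\nu F(Z)$. Letting $s\downarrow0$ in (7) and using (6) contradicts (5). □

For part (a), we build a surcharge from each $\nu$ and then let the market select $\nu$. Fix $\kappa>0$, and let $K_\kappa$ be the closed Euclidean $\kappa$-neighborhood of $K$. Its support function is $h_\kappa=h+\kappa|\cdot|$. Set $\Gamma_\kappa=(1+\kappa)(\Gamma+\kappa c_0)$, so that $(1+\kappa)\,\mathbb E\,h_\kappa(Z_\nu)\le\Gamma_\kappa\sigma(\nu)$. Define
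$$X_t=\sum_{t_i\le t}e^{-(t-t_i)}\xi_i,\qquad F_\nu(\theta)=(1+\kappa)\int_0^\infty e^{-\kappa t}\,\mathbb E\,h_\kappa(e^{-t}\theta+X_t)\,dt.$$
The function $F_\nu$ is convex. Our surcharge is its conjugate,
$$\Psi_\nu(r)=\sup_\theta\,[\theta\cdot r-F_\nu(\theta)].$$

**Lemma 4.** *(i) On $K_\kappa$ we have $-\Gamma_\kappa\sigma(\nu)/\kappa\le\Psi_\nu\le0$.*

*(ii) For every $\theta$ and every $r\in\partial F_\nu(\theta)$,*
$$h(\theta)-\theta\cdot r+\mathcal L_\nu F_\nu(\theta)\le\Gamma_\kappa\sigma(\nu).\tag{8}$$

*(iii) For a fixed finite set of vectors, $\Psi_\nu$ depends continuously on the rates, uniformly on $K_\kappa$.*

*Proof.* By time reversal, $X_t$ has the law of $\sum_{t_i\le t}e^{-t_i}\xi_i$. This sum is centered, and $Z_\nu$ is obtained from it by adding an independent centered vector. Jensen's inequality and subadditivity give
$$e^{-t}h_\kappa(\theta)\le\mathbb E\,h_\kappa(e^{-t}\theta+X_t)\le e^{-t}h_\kappa(\theta)+\mathbb E\,h_\kappa(Z_\nu).$$
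Integrating, we obtain
$$h_\kappa\le F_\nu\le h_\kappa+\Gamma_\kappa\sigma(\nu)/\kappa.\tag{9}$$
Taking conjugates proves (i).

Conditioning on the first arrival gives
$$F_\nu(\theta)=\int_0^\infty e^{-(\lambda+\kappa)t}G(e^{-t}\theta)\,dt,\qquad G=(1+\kappa)h_\kappa+\mathcal L_\nu F_\nu+\lambda F_\nu.$$
By Lemma 2, the map $c\mapsto F_\nu(c\theta)$ has derivative $G(\theta)-(\lambda+\kappa)F_\nu(\theta)$ at $c=1$. This derivative equals $\theta\cdot r$ for every subgradient $r$ at $\theta$. Rearranging,
$$h_\kappa(\theta)-\theta\cdot r+\mathcal L_\nu F_\nu(\theta)=\kappa\big(F_\nu(\theta)-h_\kappa(\theta)\big).$$
Now (ii) follows from (9) and $h\le h_\kappa$.

For (iii), couple the processes for $\nu$ and $\nu'$ so that they differ only by arrivals at the rates $|\nu_u-\nu_u'|$. Then $\mathbb E|X_t-X_t'|\le\sum_u|\nu_u-\nu'_u|\,|u|$ for all $t$. Since $h_\kappa$ is Lipschitz, $F_{\nu'}\to F_\nu$ uniformly as $\nu'\to\nu$. The conjugates then converge uniformly on $K_\kappa$. □

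Inequality (8) bounds the sum of one agent's distortion and its sensitivity. We next transfer this bound to the whole market. Write $W_\nu$ for $W_{\Psi_\nu}$.

**Lemma 5.** *Suppose $p$ minimizes $W_\nu$ over $\mathbb R^m_+$. Then the schedule $p\cdot r+\Psi_\nu(r)$ has a best-response profile $r$ that satisfies (2) and*
$$\mathrm{OPT}-V(r)+\mathcal L_\nu W_\nu(p)\le\Gamma_\kappa\sigma(\nu).$$

*Proof.* At the minimizer, some subgradient $b-\bar r$ is nonnegative and orthogonal to $p$. This is (2).

The convex function $\Psi_\nu$ is finite on a neighborhood of $K$. The subdifferential sum rule therefore supplies $\theta_j\in\partial\Psi_\nu(r_j)$ with
$$v_j(y)\le v_j(r_j)+(p+\theta_j)\cdot(y-r_j)\quad\text{for all }y\in K.\tag{10}$$
By conjugacy, $r_j\in\partial F_\nu(\theta_j)$. Average (10) over an optimal profile $y$, and use $p\cdot\bar y\le p\cdot b=p\cdot\bar r$. This gives
$$\mathrm{OPT}-V(r)\le\frac1n\sum_j\big[h(\theta_j)-\theta_j\cdot r_j\big].\tag{11}$$
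Inequality (10) also gives, for every $u$,
$$\max_{y\in K}\,[v_j(y)-(p+u)\cdot y-\Psi_\nu(y)]\le v_j(r_j)-(p+\theta_j)\cdot r_j+F_\nu(\theta_j-u),$$
with equality at $u=0$. Hence $\Delta_uW_\nu(p)\le\frac1n\sum_j\Delta_uF_\nu(\theta_j)$. Multiply by $\nu_u$, sum over $u$, add (11), and apply (8). □

Lemma 5 controls sensitivity only on average over the directions in $\nu$. A fixed point places $\nu$ on the directions in which the market is most sensitive.

**Lemma 6.** *Let $U\subset\mathbb R^m\setminus\{0\}$ be finite and nonempty, and put $C_1=2\Gamma_\kappa^2/(\kappa L)$. There are rates $\nu$ on $U$, a price $p$ with $p\cdot b\le H+C_1$, and a best-response profile $r$ for $p\cdot r+\Psi_\nu(r)$ satisfying (2), such that $-C_1\le\Psi_\nu\le0$ on $K_\kappa$ and*
$$\mathrm{OPT}-V(r)\le\frac{\Gamma_\kappa^2}{4L},\qquad \Delta_uW_\nu(p)\le\frac L2\|u\|_*^2\quad(u\in U).$$

*Proof.* Consider the compact convex sets
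$$N=\{\nu\in\mathbb R_+^U:\sigma(\nu)\le2\Gamma_\kappa/L\},\qquad \Pi=\{p\ge0:p\cdot b\le H+C_1\}.$$
For $\nu\in N$, Lemma 4(i) gives $-C_1\le\Psi_\nu\le0$. Hence $W_\nu(p)\ge p\cdot b+V(0)$ and $W_\nu(0)\le V(0)+H+C_1$. A minimizer of $W_\nu$ over $\Pi$ therefore minimizes it over $\mathbb R^m_+$.

Map each $(\nu,p)\in N\times\Pi$ to the set
$$\operatorname*{argmax}_{\nu'\in N}\ \sum_u\nu'_u\Big[\Delta_uW_\nu(p)-\frac L2\|u\|_*^2\Big]\ \ \times\ \ \operatorname*{argmin}_{p'\in\Pi}\ W_\nu(p').$$
These sets are nonempty and convex. The graph is closed because $W_\nu(p)$ is jointly continuous, by Lemma 4(iii). Kakutani's theorem gives a fixed point $(\nu,p)$.

Comparing $\nu$ with $\nu'=0$ shows that $\mathcal L_\nu W_\nu(p)\ge L\sigma(\nu)^2$. Lemma 5 then gives
$$0\le\mathrm{OPT}-V(r)\le\Gamma_\kappa\sigma(\nu)-L\sigma(\nu)^2\le\frac{\Gamma_\kappa^2}{4L}.$$
In particular $\sigma(\nu)\le\Gamma_\kappa/L$, so any one rate can be raised slightly without leaving $N$. Since $\nu$ is a maximizer, none of the bracketed coefficients is positive. □

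*Proof of Proposition 1(a).* Choose $\kappa$ with $\Gamma_\kappa^2\le\Gamma^2+4L\zeta$. Apply Lemma 6 to an increasing sequence of finite sets whose union is dense in $\mathbb R^m$.

The resulting surcharges are convex and uniformly bounded on $K_\kappa$, so they share a Lipschitz constant on $K$. Along a subsequence they converge uniformly on $K$ to a convex Lipschitz $\Psi$, while the prices and profiles converge to some $p$ and $r$. Condition (2) passes to the limit. Upper semicontinuity of the $v_j$ shows that $r$ is a best-response profile and preserves the bound on the loss.

The functions $W_\nu$ converge uniformly to $W_\Psi$. Thus $\Delta_uW_\Psi(p)\le\frac L2\|u\|_*^2$ for a dense set of $u$, and by continuity for all $u$. By Lemma 1, the schedule is $L$-stable. □

## Evaluating the Cost

Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, and define the Rademacher type-2 constant
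$$T=\sup\Big\{\mathbb E\,h\Big(\sum_i\epsilon_iu_i\Big):\ \sum_i\|u_i\|_*^2\le1\Big\},$$
where the sums are finite. A *set family* is a collection $\mathcal A$ of subsets of the resources that contains the empty set and at least one other set. Let $K_{\mathcal A}$ be the convex hull of its indicator vectors. The *VC dimension* of $\mathcal A$ is the largest size of a set $J$ all of whose subsets have the form $J\cap A$ with $A\in\mathcal A$. We write $\mathbf e_l$ for the $l$th unit vector.

**Proposition 2.** *(a) For every $K$ and every norm, $\sqrt{2/\pi}\,T\le\Gamma\le T$.*

*(b) For $K=[0,1]^m$ and the maximum norm, the minimax loss is exactly $m/(8\pi L)$.*

*(c) For $K=K_{\mathcal A}$ and the maximum norm, the minimax loss lies between $d/(8\pi L)$ and $Cd/L$, where $d$ is the VC dimension of $\mathcal A$ and $C$ is an absolute constant.*

*Proof.* (a) Conditioning on everything except the signs gives
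$$\mathbb E\,h(Z_\nu)\le T\,\mathbb E\Big(\sum_ie^{-2t_i}\|\xi_i\|_*^2\Big)^{1/2}\le T\sigma(\nu).$$
Conversely, take nonzero $u_i$ with $\sum_i\|u_i\|_*^2\le1$, and let each $u_i/\sqrt k$ arrive at rate $2k$. Then $\sigma(\nu)\le1$. As $k\to\infty$, the vector $Z_\nu$ tends in law, with bounded second moments, to $\sum_ig_iu_i$, where the $g_i$ are independent standard normal variables. Hence
$$\Gamma\ge\mathbb E\,h\Big(\sum_ig_iu_i\Big)\ge\sqrt{2/\pi}\;\mathbb E\,h\Big(\sum_i\epsilon_iu_i\Big).\tag{12}$$
The last step is Jensen's inequality, applied after writing $g_i=\epsilon_i|g_i|$.

(b) Here $h(z)=\sum_lz_l^+$. Taking $u_l=\mathbf e_l/\sqrt m$ in (12) gives $\Gamma^2\ge m/(2\pi)$.

For the reverse bound, let $Z_l$ be a coordinate of $Z_\nu$. It is symmetric, with variance $s_l^2=\frac12\sum_u\nu_uu_l^2$, and
$$\mathbb E\cos(xZ_l)=\exp\Big(-\sum_u\nu_u\int_0^\infty\big(1-\cos(xe^{-t}u_l)\big)\,dt\Big)\ge e^{-x^2s_l^2/2}.$$
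The identity $|z|=\frac2\pi\int_0^\infty(1-\cos xz)\,x^{-2}dx$ shows that $\mathbb E|Z_l|$ is at most its Gaussian value. Thus $\mathbb E\,Z_l^+\le s_l/\sqrt{2\pi}$. The dual norm is the $\ell_1$ norm, so $\sum_ls_l^2\le\sigma(\nu)^2$. The Cauchy–Schwarz inequality gives $\Gamma^2\le m/(2\pi)$.

(c) Let $J$ attain the VC dimension. On vectors supported in $J$, the function $h$ agrees with the support function of the $d$-dimensional cube. Hence $\Gamma^2\ge d/(2\pi)$.

For the upper bound, $\mathbb E\,h(\sum_i\epsilon_iu_i)$ is convex and even in each $u_i$. In computing $T$ we may therefore take $u_i=a_i\mathbf e_{l_i}$ with $\sum_ia_i^2=1$. The process $A\mapsto\sum_i\epsilon_ia_i\mathbf 1[l_i\in A]$ has sub-Gaussian increments in $L^2(Q)$, where $Q=\sum_ia_i^2\delta_{l_i}$.

We use two standard results [16, Theorems 8.1.3 and 8.3.18]. The expected maximum of such a process is at most a constant times $\int_0^1\sqrt{\log\mathcal N(x)}\,dx$, where $\mathcal N(x)$ is the covering number of $\mathcal A$ at radius $x$ in $L^2(Q)$. Also, $\mathcal N(x)\le(2/x)^{C'd}$ for an absolute constant $C'$. Together they give $T=O(\sqrt d)$. □

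These bounds use surcharges that depend on the market. We now show that this dependence is necessary.

The *Littlestone dimension* of $\mathcal A$ [17] is the largest $k$ for which there are resources $l_i=l_i(\epsilon_1,\dots,\epsilon_{i-1})$, $i\le k$, with the following property. For every sign sequence $\epsilon$, some $A\in\mathcal A$ contains $l_i$ exactly when $\epsilon_i=1$.

**Proposition 3.** *Let $K=K_{\mathcal A}$, with the maximum norm, and fix a schedule $\Psi$. Suppose that every market is $L$-coordinated, with loss at most $\ell$, by $p\cdot r+\Psi(r)$ for some equilibrium price $p$.*

*(a) If $\mathcal A$ has Littlestone dimension $k$, then $\ell\ge k/(32L)$.*

*(b) If $\Psi(r)=q|r|^2$ and $\mathcal A$ contains a singleton, then $\ell\ge|A|/(32L)$ for every $A\in\mathcal A$.*

*Proof.* We first show that any $y,y'\in K$, with midpoint $x$, satisfy
$$2\Psi(x)+\frac{\|y-y'\|^2}{4L}\le\Psi(y)+\Psi(y').\tag{13}$$
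Take a single agent with revenue $a\mathbf 1\cdot r$, and let $b=x+a^{-2}\mathbf 1$. Its response has $r\le b$ and $a\mathbf 1\cdot(x-r)\le\ell$, so $r\to x$ as $a\to\infty$. By (2), $p\cdot(r-x)\ge0$. Therefore
$$\rho(y)+\rho(y')=\Psi(y)+\Psi(y')-2\Psi(r)+2(a\mathbf 1-p)\cdot(r-x)\le\Psi(y)+\Psi(y')-2\Psi(r)+\frac{2m}a.$$
Stability and lower semicontinuity give (13).

Let $F(\theta)=\max_{r\in K}[\theta\cdot r-\Psi(r)]$. Applying (13) to maximizers at $\theta\pm u$ gives $\Delta_uF(\theta)\le\frac L2\|u\|_*^2$ at *every* $\theta$.

Now take a market from Lemma 3 in which the vector $\theta$ of a randomly chosen agent has mean zero. Put $G(\theta)=F(\theta+a\mathbf 1-p)$. The agent's response satisfies $\theta\cdot r\le G(2\theta)-G(\theta)$, and $\mathbb E\,G(\theta)\ge G(0)$. Hence
$$\ell\ge\mathbb E\,h(\theta)-\big[\mathbb E\,G(2\theta)-G(0)\big]-\beta,\tag{14}$$
where $\beta>0$ is arbitrary.

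For (a), use the $2^k$ agents $\theta=s\sum_i\epsilon_i\mathbf e_{l_i}$. Then $\mathbb E\,h(\theta)\ge sk/2$. Revealing the signs one at a time bounds the bracket in (14) by $k\cdot\frac L2(2s)^2$. Take $s=1/(8L)$.

For (b), apply (13) to the singleton and the empty set to get $q\ge1/(2L)$. For this $\Psi$ we also have $\Delta_uF\le|u|^2/(4q)$. The two agents $\theta=\pm\frac q4\mathbf 1_A$ in (14) give $\ell\ge q|A|/8-q|A|/16\ge|A|/(32L)$. □

**Example 3.** Trains share a track over $m\ge2$ time slots, and a bundle is a mixture of blocks of consecutive slots. This family has VC dimension $2$. By binary search over initial blocks, its Littlestone dimension is at least $\lfloor\log_2(m+1)\rfloor$. Table 1 compares the three kinds of pricing in the maximum norm. Only the adapted surcharge has a loss that stays bounded as the timetable grows. □

TABLE 1. Worst-case loss per agent in Example 3

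| Surcharge | Loss at stability $L$ |
|---|---|
| $q\lvert r\rvert^2$, with $q$ fixed in advance | at least $m/(32L)$ |
| Any $\Psi$ fixed in advance | at least $\lfloor\log_2(m+1)\rfloor/(32L)$ |
| Convex $\Psi$ adapted to the market | $\Theta(1/L)$ |

## Discussion

**Why Adaptation Works.** A surcharge fixed in advance must limit sensitivity at every bundle and in every direction, since all the agents might gather at any one bundle. In a given market, a common price error acts on every agent in the same direction, and only the average response matters. Inequality (8) bounds a weighted combination of directions for each agent, and the fixed point chooses weights that are worst for the population. The Kiefer–Wolfowitz theorem of optimal design turns an average bound into a worst-case bound in a similar way [18].

**Finding a Surcharge from Aggregate Demand.** Lemma 6 is nonconstructive. At the cost of a constant factor and arbitrarily small errors, an auction can replace it.

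Fix $\gamma,\mu>0$. Let $D$ be the Euclidean diameter of $K$, and put $\alpha=\min\{1,\mu\gamma/D^2\}$. Start from linear pricing, $F_0=h$. At stage $t$, let $\Psi_t$ be the conjugate of $F_t$, write $W_t=W_{\Psi_t}$, and do the following.

1. Find the price $p_t\ge0$ that minimizes $W_t(p)+\frac\mu2|p|^2$.
2. If some $u_t$ has $\Delta_{u_t}W_t(p_t)>\frac L2\|u_t\|_*^2+\gamma$, set $F_{t+1}=F_t+\alpha\Delta_{u_t}F_t$. Otherwise stop and post $p_t\cdot r+\Psi_t(r)$.

Differences of $W_t$ are line integrals of excess supply. Both steps therefore depend on the agents only through their aggregate demand.

**Proposition 4.** *If both steps are carried out exactly, the auction stops after at most $T^2/(L\alpha\gamma)$ updates. The final schedule satisfies (3) and has a best-response profile $r$ with*
$$V(r)\ge\mathrm{OPT}-\frac{2T^2}L,\qquad |(\bar r-b)^+|^2\le\mu\Big(H+\frac{2T^2}L\Big).$$
*The bound $2T^2/L$ is at most $4\pi$ times the minimax loss.*

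*Proof.* Let $\sigma_t^2=\alpha\sum_{s<t}\|u_s\|_*^2$. By induction, $F_t(\theta)=\mathbb E\,h(\theta+\sum_{s<t}\eta_s)$, where the $\eta_s$ are independent and equal $0,u_s,-u_s$ with probabilities $1-\alpha,\alpha/2,\alpha/2$. Conditioning on which $\eta_s$ vanish gives $h\le F_t\le h+T\sigma_t$. Hence $-T\sigma_t\le\Psi_t\le0$ on $K$, and the minimum $M_t$ in Step 1 satisfies $M_t\le M_0+T\sigma_t$.

Fix an agent and a price $p$. Let the random bundle $Y$ be its best response at stage $t$ to the price $p-\eta_t$. For every $\theta$,
$$F_{t+1}(\theta)=\mathbb E\,F_t(\theta+\eta_t)\ge\theta\cdot\mathbb EY+\mathbb E\,[\eta_t\cdot Y-\Psi_t(Y)].$$
Thus $-\Psi_{t+1}(\mathbb EY)\ge\mathbb E[\eta_t\cdot Y-\Psi_t(Y)]$. The agent can buy $\mathbb EY$ at stage $t+1$, so concavity of its revenue gives $W_{t+1}\ge W_t+\alpha\Delta_{u_t}W_t$.

The subgradients of $W_t$ lie in $b-K$, so $\Delta_{u_t}W_t$ is $D$-Lipschitz. Strong convexity of the objective in Step 1 now gives
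$$M_{t+1}-M_t\ge\alpha\Delta_{u_t}W_t(p_t)+\min_{x\ge0}\Big(\frac\mu2x^2-\alpha Dx\Big)\ge\frac{\alpha}{2}\big(L\|u_t\|_*^2+\gamma\big).$$
Summing, $L\sigma_t^2+t\alpha\gamma\le2T\sigma_t$. It follows that $\sigma_t\le2T/L$ and $t\alpha\gamma\le T^2/L$.

At termination, Lemma 1 gives (3). Optimality of $p=p_t$ gives a best-response profile with $\bar r\le b+\mu p$ and $p\cdot(\bar r-b)=\mu|p|^2$. Comparing each response with the agent's bundle in an optimal profile yields
$$V(r)\ge\mathrm{OPT}+\mu|p|^2-T\sigma_t.$$
Since $V(r)\le\mathrm{OPT}+H$, both displayed bounds follow. The last statement follows from Proposition 2(a). □

**Adjusting the Linear Prices.** The examples of [2] move prices in proportion to excess demand, without a convergence guarantee. Stability at the equilibrium supplies one from any starting price, by the usual projected-gradient argument.

Let $p^*\cdot r+\Psi(r)$ be a schedule from Proposition 1(a), and choose $c$ with $|z|\le c\|z\|$ for all $z$. Keep $\Psi$ fixed and iterate $p_{t+1}=[p_t+g(\bar y^t-b)]^+$, where $y^t$ is any best-response profile at $p_t$. By (2), $p^*=[p^*+g(\bar r-b)]^+$. With regret measured at $p^*$, inequalities (1) and (4) give
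$$|p_{t+1}-p^*|^2\le|p_t-p^*|^2-2g\,(1-2Lc^2g)\,\rho(y^t).$$
For any gain $0<g<1/(2Lc^2)$, the regrets are therefore summable. Compactness, upper semicontinuity, and uniqueness of the best responses at $p^*$ imply that every agent's demand converges to $r_j$.

**Limits of the Results.** The lower bound is a worst case over markets of unbounded size, and a particular market may lose less. It concerns errors in prices or, equivalently, a tolerance on average regret. We do not claim it for the weaker requirement of stability against a tolerance imposed on each agent separately.

Our surcharges need not be monotone or separable across resources, and they may be expensive to evaluate. Proposition 4 counts updates of the surcharge, not demand observations. Agents are assumed throughout not to manipulate the schedule.

## Conclusion

For price-taking concave agents, no common schedule can guarantee both optimality and a prescribed level of stability. The worst-case loss at stability $L$ is exactly $\Gamma^2/(4L)$. Convex surcharges approach this value, so the family of augmentations proposed in [2] was right to rely on convexity. The choice of surcharge does matter, however. For bundles formed from a set family, with demand measured in the maximum norm, a surcharge chosen in advance pays for the Littlestone dimension, while one adapted to the market pays only for the VC dimension.
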